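# The Approximation Threshold of Deferral-Proof Wildfire Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wildfire suppression models allocate scarce crews among fires whose damage depends, in an arbitrary non-linear way, on when crews work on them. A fire is *deferral-proof* if moving work earlier never increases its damage. This property was introduced to accelerate column generation. This paper shows that it also governs approximability. With $J$ crews, $T$ periods, rostered rests and a bounded number of travel zones, the best polynomial-time approximation ratio for acres saved is $\Theta(\sqrt{\log JT/\log\log JT})$. Without the property, a ratio of $T^{1/2-\varepsilon}$ is NP-hard to achieve. Our algorithm is deterministic, uses no additional crews, and accesses each fire only through a black-box simulator. The matching lower bound is unconditional for algorithms that query the fires separately. It holds under Gap-ETH when the time-state networks are given explicitly. The two-sided set partitioning relaxation can have a quadratically larger gap, even with all augmented GUB cuts. The same threshold applies to combinatorial auctions in which all bidders rank the items in the same order.

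## 1. Introduction

When many wildfires burn at once, agencies must decide which of them receive crews, and when. Boussioux, Jacquillat, Reger and Wachspress (2026), hereafter BJRW, model this decision with an arbitrary dynamical system for each fire. They solve the model by branch-and-price-and-cut. They score policies by *acres saved*, the reduction in burned area relative to sending no crews. Along the way, they call a fire *deferral-proof* if advancing a unit of work never increases its damage, and they use this property to stabilize dual prices.

This paper asks what deferral-proofness is worth on its own. If nothing else is known about the fires, what fraction of the optimal acres saved can be secured in polynomial time? The question presents two difficulties:

- *Complementarities.* A fire may yield nothing unless it meets many cumulative work targets, and it may offer exponentially many incomparable sets of targets. We assume neither diminishing returns nor a small state space.
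- *No spare capacity.* Two fires may fit together only if their work is interleaved exactly. Rounding a schedule by one period can then destroy all of its value.

The answer is given by the function
$$\psi(m)=\sqrt{\log m/\log\log m}.$$

The first contribution is a structure theorem. Any allocation of $m$ crew-periods can be thinned, keeping an $\Omega(1/\psi(m))$ fraction of its value, so that it fits a calendar of $O(\psi(m)^2)$ phases. The calendar comes from a polynomial-size list that does not depend on the fires (Theorem 1).

The second contribution is a polynomial-time algorithm with ratio $O(Z\,\psi(JT))$, where $Z$ counts the zones within which travel takes no working time (Theorem 2). It requires no time-state network, so the dimension of the fire state is irrelevant.

The third contribution is a set of lower bounds. The factor $\psi$ is optimal up to a constant, already with one crew and one zone (Theorem 3). The BJRW relaxation has gap $\Omega(\psi(T)^2)$, so it cannot certify this guarantee (Proposition 3). Neither deferral-proofness nor a nearly linear dependence on $Z$ can be dropped (Proposition 4).

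## 2. Literature Review

**Optimizing wildfire suppression.** BJRW prove that their algorithm is exact and evaluate it on data, but they do not study approximation ratios. Delazeri and Ritt (2026) prove hardness results for placing resources on a graph to delay a spreading fire. Farhadi et al. (2021) give a constant-factor approximation for routing one firefighter when a single visit extinguishes a fire.

**Packing, scheduling and routing.** With one zone, our problem is a multiple-choice knapsack problem with $T$ constraints. For general $d$-dimensional knapsack with budgets up to $W$, Doron-Arad et al. (2024) obtain ratio $O(\sqrt d)$ in time $(d\log W)^{O(d^2)}$ plus a polynomial, with matching hardness under Gap-ETH. Their work is the closest to ours in technique. They round the capacity that an item leaves unused, which parallels our residual clock. They also enforce an equality with two inequalities, as our lower bound does. Sampling at rate $1/\sqrt d$ is standard in packing (Srinivasan 1995).

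Scheduling with general costs exploits the order of time, but a job's cost there depends only on its completion time (Bansal and Pruhs 2014, Moseley 2019). Zhao and Xiao (2026) obtain the threshold $\psi(n)$ for orienteering with time windows on $n$ customers, also through short descriptions of cuts in time. Each of their customers needs one visit, and their hardness comes from travel. Ours arises with no travel at all.

**Allocation with complementarities.** For general valuations on $m$ items, ratio $m^{1/2-\varepsilon}$ is NP-hard (Lehmann et al. 2002) and requires superpolynomial communication (Nisan 2002). Better guarantees are known for identical items (Dobzinski and Nisan 2010) and for restricted complementarities (Abraham et al. 2012). Our lower bounds borrow the use of set disjointness from Nisan (2002) and the sampling of clauses from Chalermsook et al. (2017).

To our knowledge, no earlier work determines the approximability of acres saved under deferral-proofness, or of welfare when the only restriction is a common ranking of the items.

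## 3. Model Formulation

### 3.1. Problem Statement and Structure

We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. There are $G$ fires, $J$ crews and $T$ periods. Each crew has a starting location, a base and a jurisdiction. It travels between locations, rests at its base, and works on at most one fire per period. We assume that rests are *rostered*, meaning that their dates are fixed in advance. As in the BJRW implementation, routes take time but carry no cost.

A *plan* is a vector $y\in\{0,\dots,J\}^T$ of crew counts, and $d_g(y)$ is the damage of fire $g$ under that plan. A fire may leave crews unused, so a supply vector $x$ saves
$$v_g(x)=d_g(0)-\min_{0\le y\le x}d_g(y).$$
The problem is to choose routes, inducing supply vectors $x_g$, that maximize $\sum_g v_g(x_g)$. We denote the optimum by OPT.

A *simulator call* returns $v_g(x)$. If additional crews never hurt, this amounts to running the fire model. On an explicit time-state network, it is a shortest-path computation.

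**Definition 1 (BJRW).** Fire $g$ is *deferral-proof* if $d_g(y+e_t-e_{t'})\le d_g(y)$ whenever $t<t'$ and both vectors are plans. Here $e_t$ is the $t$-th unit vector.

**Definition 2.** A partition of the fires into *zones* has three properties:

- every jurisdiction is a union of zones;
- fires in the same zone have the same travel times to and from every location outside it;
- moving within a zone takes no working period.

We denote the number of zones by $Z$. Singletons always qualify, so every instance has such a partition. Larger zones reflect the convention in the BJRW experiments that a trip under six hours costs no period. Starting locations, bases and travel times between zones are unrestricted.

### 3.2. Ranked-shift representation

Write $x\succeq x'$ if $\sum_{t\le\tau}x_t\ge\sum_{t\le\tau}x'_t$ for every $\tau$.

**Lemma 1.** *If fire $g$ is deferral-proof and $x\succeq x'$, then $v_g(x)\ge v_g(x')$.*

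**Lemma 2.** *For each zone, one can compute in polynomial time integers $J_1,\dots,J_T\le J$ with the following property. The crews can supply at least $x_g$ to every fire $g$ of the zone if and only if $\sum_g x_{gt}\le J_t$ for all $t$.*

Fix a zone. We call its $m=\sum_tJ_t\le JT$ crew-periods *shifts*, and number them chronologically. An allocation gives disjoint sets $S_g\subseteq[m]$ to the fires, and we write $v_g(S_g)$ for the savings. A set $S$ *dominates* $S'$ if $|S\cap[u]|\ge|S'\cap[u]|$ for all $u$. By Lemma 1, this implies $v_g(S)\ge v_g(S')$. Apart from $v_g(\emptyset)=0$, the algorithm uses no other property of the fires.

## 4. Calendar Algorithm

Throughout this section, $m$ exceeds a sufficiently large absolute constant. Define
$$L=\log m,\qquad K=\text{the largest power of two at most }L^{1/20},\qquad k=\left\lceil\sqrt{L/\log K}\right\rceil .$$
Thus $k=\Theta(\psi(m))$.

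### 4.1. Calendars

**Definition 3.** A *calendar* partitions an initial segment of $[m]$ into intervals, called *phases*, each marked *shared* or *exclusive*. It is *simple* if it has at most $k^2$ phases of each kind and the odd parts of the phase lengths have product at most $m^{48}$. The odd part of an integer is its largest odd divisor.

**Proposition 1.** *There are $m^{O(1)}$ simple calendars, and they can be listed in polynomial time.*

Let the shared phases have lengths $n_1,\dots,n_D$. A *booking* $(a,U)$ consists of integers $0\le a_i\le n_i$ and a set $U$ of exclusive phases. Its *late bundle* $B(a,U)$ contains all phases in $U$ and the last $a_i$ shifts of each shared phase $i$. Any other way of honoring the booking dominates the late bundle.

Bookings $(a^g,U^g)$ are *light* if the sets $U^g$ are disjoint and $\sum_g a^g_i\le n_i/2$ for every $i$.

**Theorem 1.** *Let $(S_g)$ partition $[m]$, and let weights $w_g\ge0$ have sum $W$. There exist a simple calendar, a set $A$ of fires with weight at least $W/(32k)$, and light bookings such that $B(a^g,U^g)$ dominates $S_g$ for every $g\in A$.*

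*Example with $J=1$.* Fire 1 needs one shift among the first $u$. Fire 2 needs each of the first $u-1$ shifts, and $m-1$ shifts in total. The only allocation that saves both gives shift $u$ to Fire 1. Dropping Fire 1 frees just one shift, however large $u$ is.

The example shows that elapsed time is a poor measure of the room gained by dropping fires. The proof uses a *residual clock* instead, which counts the shifts not held by the best-served fire. We divide the horizon into at most $k^2$ epochs, in each of which this clock grows by a factor of $K$. We then keep each fire with probability of order $1/k$.

Typically, no epoch starts with both of its two best-served fires retained. The dropped fires then leave enough room to regroup the remaining work into batches, without delaying any of it. Only the best-served fire of an epoch needs phases whose lengths are not powers of two.

### 4.2. Dynamic programming on a calendar

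**Proposition 2.** *Given a simple calendar, one can compute an allocation that saves at least $\sum_g v_g(B(a^g,U^g))$ for every light family of bookings. The running time and the number of simulator calls are polynomial in $m$ and $G$.*

The algorithm merges fires along a balanced binary tree. It tracks exclusive phases exactly and rounds the use of shared phases upward. The unused half of each shared phase absorbs the rounding errors.

### 4.3. Full algorithm

**Algorithm 1 (CalendarSearch).** For each zone, perform Steps 1–3. Return the best solution found.

- **Step 1.** Compute the $m$ shifts of the zone (Lemma 2).
- **Step 2.** If $m$ is below the absolute constant, give all shifts to the fire that saves the most with them. Otherwise, apply Proposition 2 to every simple calendar and keep the best allocation.
- **Step 3.** Convert the allocation into crew routes (Lemma 2).

**Theorem 2.** *If all fires are deferral-proof, Algorithm 1 saves at least $\mathrm{OPT}/O(Z\,\psi(JT))$. It is deterministic, and its running time and number of simulator calls are polynomial in $G$, $J$ and $T$.*

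## 5. Lower Bounds

### 5.1. Tightness of the guarantee

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH; see Chalermsook et al. 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some $\delta,\varepsilon>0$, no $O(2^{\delta N})$-time algorithm distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates more than an $\varepsilon$ fraction of the clauses.

**Theorem 3.** *Consider deferral-proof instances with $J=Z=1$ and $G\le T$.*

*(i) Suppose that each fire model is held by a separate party. For some constant $c>0$, every randomized protocol that achieves ratio $c\,\psi(T)$ with probability $2/3$ exchanges at least $2^{(\log T)^{3/2-o(1)}}$ bits.*

*(ii) Under Gap-ETH, no polynomial-time algorithm achieves ratio $o(\psi(T))$, even if every fire is given by an explicit deterministic time-state network.*

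Part (i) covers any method that asks polynomially many questions, with questions and answers of polynomial length, each about one fire. Exact solutions to the fire pricing problems therefore improve on simulator calls by at most a constant factor in the worst case.

The two theorems also settle a question about auctions. Say that bidders have a *common ranking* of the items if no bidder loses value by gaining an item, or by exchanging an item for a higher-ranked one. This is exactly monotonicity under dominance.

**Corollary 1.** *Welfare maximization with $m$ commonly ranked items has a deterministic polynomial-time $O(\psi(m))$-approximation using value queries. No randomized protocol with polynomial communication achieves ratio $o(\psi(m))$.*

### 5.2. Comparison with the linear relaxation

The BJRW relaxation chooses a distribution over plans for each fire and over routes for each crew. It requires expected supply to cover expected demand. Their *robust inequalities* are valid inequalities that are linear in the marginal distributions of fire demands and crew assignments in a single period. These include all GUB and augmented GUB cuts.

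**Proposition 3.** *There are deferral-proof instances with $J=Z=1$ on which the relaxation, with all robust inequalities added, saves $\Omega(\log T/\log\log T)\cdot\mathrm{OPT}$.*

### 5.3. Role of the assumptions

**Proposition 4.** *For every $\varepsilon>0$, it is NP-hard to approximate acres saved:*

*(i) within $Z^{1-\varepsilon}$ on deferral-proof instances;*

*(ii) within $T^{1/2-\varepsilon}$ on instances with $J=Z=1$ that need not be deferral-proof.*

## 6. Conclusion

This paper determined how well acres saved can be approximated when the only assumption on the fires is that earlier work is no worse than later work. For any fixed number of zones, the threshold is $\Theta(\psi(JT))$, and black-box simulation suffices to reach it. Without that assumption, every polynomial-time algorithm loses a polynomial factor unless P = NP.

The result is a complexity classification. Its constants and exponents are far too large for operational use, and it concerns acres saved, not acres burned. We have shown that each of the factors $Z$ and $\psi$ is essentially necessary, but not that their product is. Other open cases are flexible rest dates at distant bases and fires that ignite during the horizon, for which Definition 1 holds only after ignition.

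---

# Electronic Companion

## EC.1. Proofs from Section 3

### EC.1.1. Proof of Lemma 1

Let $y'\le x'$ attain the minimum in $v_g(x')$. List its units of work by period, as $t'_1\le\dots\le t'_n$. Let $t_1\le\dots\le t_n$ be the periods of the first $n$ units of $x$. Since $x\succeq y'$, we have $t_i\le t'_i$ for all $i$.

Replace $t'_i$ by $t_i$ for $i=1,\dots,n$, in this order. We check that each intermediate list $(t_1,\dots,t_i,t'_{i+1},\dots,t'_n)$ is a plan. A period $t$ that occurs only in the first part occurs at most $x_t\le J$ times. Suppose that $t$ occurs in the second part. Then every $a\le i$ with $t_a=t$ satisfies $t\le t'_a\le t'_{i+1}\le t$, so $t$ occurs at most $y'_t\le J$ times.

By Definition 1, no replacement increases the damage. The final plan is at most $x$. ∎

### EC.1.2. Proof of Lemma 2

Let $P_j$ be the set of periods in which some feasible route of crew $j$ works in the zone. It can be computed by reachability in the crew's time-expanded network. Set $J_t=|\{j:t\in P_j\}|$. The inequalities are clearly necessary.

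For sufficiency, the rostered rests cut the horizon of crew $j$ into stretches that are routed independently. In a stretch that meets $P_j$, let $t\le t'$ be the first and last periods of $P_j$. The crew follows a route that works in the zone at $t$, stays in the zone until $t'$, and then follows a route that works there at $t'$. By Definition 2, it can serve any fire of the zone in each of these periods. Hence all $J_t$ crews are available in period $t$, simultaneously for all $t$. ∎

## EC.2. Proofs from Section 4

The definitions of $K$ and $k$ give, as $m\to\infty$,
$$K^{k^2}\ge m,\quad k^2\log L=O(L),\quad K^9=o(k),\quad k^2e^{-K/8}=o(1),\quad 2K^6\le 2^{L/k}.\tag{1}$$

### EC.2.1. Proof of Proposition 1

Fix the number $n\le2k^2$ of phases. There are $2^n$ markings, and at most $(L+1)^n$ choices for the powers of two in the lengths. The number of positive integer tuples $(o_1,\dots,o_n)$ with product at most $M=m^{48}$ is at most
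$$\sum_{o_1,\dots,o_n\ge1}\frac{M^2}{(o_1\cdots o_n)^2}\le 2^nM^2 .$$
By (1), the total is $m^{O(1)}$. Every prefix of a simple calendar is simple, so depth-first search lists them all in polynomial time. ∎

### EC.2.2. Proof of Theorem 1

We may assume that there are at least two fires, by adding one with no shifts and no weight.

**Step 1: Epochs.** Let $X_g(u)=|S_g\cap[u]|$, and define the residual clock
$$s(u)=u-\max_gX_g(u).$$
It starts at 0 and has increments in $\{0,1\}$.

For $i\ge5$, let $u_i$ be the largest $u\le m$ with $s(u)\le K^i$. Let $I$ be the first index $i\ge5$ with $u_i=m$. By (1), $I\le k^2$. Moreover, $s(u_i)=K^i$ for $5\le i<I$. For $6\le i\le I$, *epoch $i$* is the interval $E_i=(u_{i-1},u_i]$.

For $5\le i\le I$, the *leader* $\ell_i$ and the *runner-up* $\ell'_i$ are the fires with the largest and second-largest values of $X_g(u_i)$. Ties are broken arbitrarily. The fires other than $\ell_i$ own $s(u_i)\le K^i$ shifts of $[u_i]$.

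A fire is *major* in epoch $i$ if $X_g(u_i)>K^{i-3}$, and *minor* otherwise. Fewer than $K^3$ non-leaders are major, so each epoch has at most $K^3$ major fires.

**Step 2: Exceptional fires.** Call a fire *exceptional* if at least one of the following holds:

- (a) it owns a shift in $[u_5]$;
- (b) it belongs to $\{\ell_i,\ell'_i\}$ for more than $k$ indices $i$;
- (c) it is major in more than $kK^3$ epochs;
- (d) it equals $\ell_i$ for some $i$ with $u_i\ge 2^{L/k}\cdot2K^i$.

At most $K^5+1\le k$ fires satisfy (a). By counting, at most $2k$ satisfy (b) and at most $k$ satisfy (c).

Consider a fire $\ell_i$ as in (d). For every shift $u\in(2K^i,u_i]$, the other fires own at most $K^i<u/2$ shifts of $[u]$. So $\ell_i$ owns a strict majority of $[u]$, and intervals of this form that belong to different fires are disjoint. Each has integer endpoints, lies in $[1,m]$, and has length at least $L/k$ on the logarithmic scale. Hence at most $k$ fires satisfy (d).

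There are thus at most $5k$ exceptional fires. If they carry half of the weight, one of them has weight at least $W/(10k)$. We give it a single exclusive phase of length $m$, and the theorem follows. From now on, the remaining *ordinary* fires carry weight at least $W/2$.

**Step 3: Sampling.** Put each ordinary fire in $A$ independently with probability $p=1/(8k)$. Let $M_i$ be the number of fires in $A\setminus\{\ell_i\}$ that are major in epoch $i$. Call $A$ *good* if it satisfies four conditions:

- (G1) No index $i$ has both $\ell_i$ and $\ell'_i$ in $A$.
- (G2) For all $5\le i\le I$ and $\theta\in\{K^{i-1},K^{i-3}\}$, the fires $h\in A$ with $X_h(u_i)\le\theta$ together own at most $K\theta/8$ shifts of $[u_i]$.
- (G3) At most $k^2/(5K^6)$ epochs have a major fire in $A$.
- (G4) The sum of $1+2K^6M_i$ over the epochs with $\ell_i\in A$ is at most $24k$.

Fix an ordinary fire $g$ and condition on $g\in A$. We bound the probability that each condition fails.

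*(G1).* Since $g$ does not satisfy (b), the probability is at most $kp+k^2p^2=9/64$.

*(G2).* Fix $i$ and $\theta$. All fires with $X_h(u_i)\le\theta$ together own at most $K^i+\theta\le2K^3\theta$ shifts of $[u_i]$. Let $Y$ be the sum of $X_h(u_i)/\theta$ over those in $A$. Using $e^z\le1+(e-1)z$ on $[0,1]$, and treating $g$ separately,
$$\mathbb E[e^Y\mid g\in A]\le e\cdot\exp\big(2(e-1)pK^3\big)\le e^2 .$$
Markov's inequality and a union bound give failure probability at most $2k^2e^{2-K/8}=o(1)$.

*(G3).* Since $g$ does not satisfy (c), the expected number of such epochs is at most $kK^3+k^2K^3p\le2kK^3$. The failure probability is at most $10K^9/k=o(1)$.

*(G4).* Fire $g$ leads at most $k$ epochs. Each of them contributes at most $1+2pK^9\le2$ in expectation. Any other epoch $i$ contributes, in expectation, at most
$$p\big(1+2pK^9+2K^6\cdot\mathbf 1[g\text{ is major in epoch }i]\big).$$
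These terms sum to at most $2k^2p+2pkK^9\le k$. The expected total is at most $3k$, so the failure probability is at most $1/8$.

For large $m$, the set $A$ is therefore good with conditional probability at least $1/2$. Writing $w(A)$ for its weight,
$$\mathbb E\big[w(A)\,\mathbf 1[A\text{ is good}]\big]\ge\frac p2\cdot\frac W2=\frac{W}{32k}.$$
Fix a good set $A$ with at least this weight.

**Step 4: Free shifts.** Let $F(u)$ be the number of shifts in $[u]$ owned by fires outside $A$. This function is non-decreasing. We claim that
$$F(u_{i-1})\ge K^{i-2}\qquad\text{for every epoch }i.\tag{2}$$

Put $j=i-1$. If $X_{\ell'_j}(u_j)>K^{j-1}$, then the leader and the runner-up both own more than $K^{j-1}$ shifts of $[u_j]$. By (G1), one of them is outside $A$, which gives (2).

Otherwise, every non-leader owns at most $K^{j-1}$ shifts of $[u_j]$, and together they own exactly $K^j$. By (G2), at most $K^j/8$ of these shifts belong to fires in $A$. So $F(u_j)\ge7K^j/8\ge K^{j-1}$.

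**Step 5: The calendar.** For $i=6,\dots,I$, append the following phases without gaps.

1. Append a shared phase of length $K^{i-2}/4$. Each fire $g\in A$ that is minor in epoch $i$ books $|S_g\cap E_i|$ of its shifts.
2. For each fire $g\in A$ that is major in epoch $i$, cut $S_g\cap E_i$ into consecutive *groups* of $K^{i-6}$ shifts, the last possibly smaller. Sort the groups of all these fires by their first shift. For each group, in this order, append a *batch* of exactly $K^{i-6}$ shifts, booked exclusively by the owner of the group.
3. Merge consecutive batches of the leader $\ell_i$ into one exclusive phase. Every other batch is an exclusive phase by itself.

By (G2) with $\theta=K^{i-3}$, the bookings in the shared phase total at most $K^{i-2}/8$. So the bookings are light.

**Step 6: No work is delayed.** Consider a batch of epoch $i$ whose group starts at shift $u$. We bound the position at which this batch ends.

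In an earlier epoch $j$, each major fire has at most one incomplete group. So the total length of the batches exceeds the number of shifts that $A$ owns in $E_j$ by at most $K^3K^{j-6}=K^{j-3}$.

In epoch $i$, the batches up to the current one come from groups that start no later than $u$. For each fire, all of these groups except the last are complete and lie before $u$. So their total length exceeds the number of shifts that $A$ owns in $(u_{i-1},u]$ by at most $K^{i-3}$.

Adding the shared phases, the batch ends at position at most
$$u-F(u)+\sum_{j=6}^{i}\Big(\frac{K^{j-2}}4+K^{j-3}\Big)\ \le\ u-F(u)+K^{i-2}\ \le\ u .$$
The first inequality holds for $K\ge4$, and the second follows from (2). The same estimate with $u=u_{i-1}$ shows that the shared phase of epoch $i$ ends by $u_{i-1}$.

In particular, the calendar fits in $[m]$. No fire in $A$ satisfies (a), so each of its shifts lies in some epoch. Each such shift is therefore matched with a distinct shift of its late bundle that comes no later. Hence $B(a^g,U^g)$ dominates $S_g$ for every $g\in A$.

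**Step 7: The calendar is simple.** There are at most $k^2$ shared phases.

In epoch $i$, the non-leaders have at most $K^i/K^{i-6}+K^3\le2K^6$ batches, and they have none if $M_i=0$. The leader has at most one phase more than this number. So an epoch has at most $5K^6$ exclusive phases, and (G3) bounds their total by $k^2$. Likewise, (G4) bounds the total number of leader phases by $24k$.

Every phase other than a leader phase has a power of two as its length. A leader phase of epoch $i$ has length divisible by $K^{i-6}$, and it ends by $u_i$. Since $\ell_i\in A$ does not satisfy (d), the odd part of this length is at most
$$u_i/K^{i-6}<2^{L/k}\cdot2K^6\le2^{2L/k}.$$
The product of all odd parts is at most $(2^{2L/k})^{24k}=m^{48}$. ∎

### EC.2.3. Proof of Proposition 2

Add fires with zero savings until $G\ge2$ is a power of two. Place the fires at the leaves of a complete binary tree with $H=1+\log G$ levels. Let $R=4k^2H$, and define the grid
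$$\Gamma=\big\{2^{-r}z/R:\ r\in\{0,\dots,\lfloor L\rfloor\},\ z\in\{0,\dots,R\}^D\big\}.$$
A *label* is a pair $(\alpha,U)$, where $\alpha\in\Gamma$ and $U$ is a set of exclusive phases.

At a leaf $g$, set $\Phi_g(\alpha,U)=v_g(B(a,U))$ with $a_i=\lfloor\alpha_in_i\rfloor$. At a node $\nu$ with children $\nu'$ and $\nu''$, set
$$\Phi_\nu(\alpha,U)=\max\big\{\Phi_{\nu'}(\alpha',U')+\Phi_{\nu''}(\alpha'',U'')\big\}.$$
The maximum ranges over labels with $\alpha'+\alpha''\le\alpha$ and with $U',U''$ disjoint subsets of $U$. Evaluate the root at the all-ones vector and the set of all exclusive phases.

*Feasibility.* The resulting bookings use each exclusive phase at most once, and at most $n_i$ shifts of shared phase $i$. Honor them with arbitrary disjoint sets of shifts. Each fire receives a set that dominates its late bundle, so the allocation saves at least the root value.

*Running time.* Since $D\le k^2$, the number of labels is at most
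$$2^{k^2}(L+1)(5k^2)^{k^2}H^{k^2}.$$
We have $H^{k^2}\le(k^2)!\,e^H$ and $e^H=G^{O(1)}$. By (1), the number of labels is therefore $(mG)^{O(1)}$, and so is the running time.

*Value.* Suppose that $\alpha\in[0,1]^D$ has a coordinate of at least $1/m$. Choose $r$ with $2^{-r-1}<\|\alpha\|_\infty\le2^{-r}$, and round every coordinate up to a multiple of $2^{-r}/R$. The result lies in $\Gamma$, and each coordinate grows by at most $2\|\alpha\|_1/R$. The zero vector needs no rounding.

Take light bookings. Label leaf $g$ with $U^g$ and the rounding of $(a^g_i/n_i)_i$. Label each internal node with the union of its children's sets and the rounding of the sum of their vectors. Every non-zero vector that arises has a coordinate of at least $1/m$.

Before any rounding, the vectors sum to at most $1/2$ in each coordinate. As long as they sum to at most 1, their $\ell_1$-norms sum to at most $D$. Rounding one level then adds at most $2D/R\le1/(2H)$ to each coordinate of the sum. By induction, the sum stays at most 1 through all $H$ levels.

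These labels are thus feasible in the recursion. Each leaf books at least $a_i^g$ shifts of phase $i$, so the root value is at least $\sum_gv_g(B(a^g,U^g))$. ∎

### EC.2.4. Proof of Theorem 2

In an optimal solution, some zone accounts for savings of at least $\mathrm{OPT}/Z$. By Lemma 2 and monotonicity, some partition $(S_g)$ of the $m$ shifts of that zone saves at least as much.

At most $m$ fires receive a shift. If $m$ is below the absolute constant, Step 2 therefore loses only a constant factor.

Otherwise, apply Theorem 1 with $w_g=v_g(S_g)$. By Lemma 1, the late bundles save at least $\mathrm{OPT}/(32kZ)$. Algorithm 1 examines the corresponding calendar, and by Proposition 2 it finds an allocation that is at least as good. Finally, $k=O(\psi(JT))$, and Propositions 1 and 2 give the running time. ∎

## EC.3. Proofs from Section 5

In all instances below, no rest falls within the horizon. In EC.3.1–EC.3.3, a single crew can serve any fire in any period, and $X_g(t)$ denotes the work that fire $g$ has received by period $t$. If damage is non-increasing in every $X_g(t)$, then the fire is deferral-proof.

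### EC.3.1. Forcing fires to agree

**Lemma 3.** *Let $G\ge2$. For each $g\in[G]$, let $V_g\subseteq[N]$ be non-empty and let $\Sigma_g\subseteq\{0,1\}^{V_g}$. There is a deferral-proof instance with $J=Z=1$ and $T=(4N+1)^{\binom G2}-1$ that has the following properties.*

1. *Each fire saves 0 or 1. The model of fire $g$ depends only on $g$, $G$, $N$, $V_g$ and $\Sigma_g$, and it is deterministic with at most $(T+1)4^{|V_g|}$ states.*
2. *A set $A$ of fires can be saved simultaneously if and only if some $\sigma\in\{0,1\}^N$ satisfies $\sigma|_{V_g}\in\Sigma_g$ for all $g\in A$.*

*Proof.* Divide the horizon into consecutive blocks, one for each pair $g<h$. A block that starts after period $\tau$ consists of $N$ cells. Each cell has four segments of $\lambda=\tau+1$ periods. Each block multiplies $\tau+1$ by $4N+1$, which gives the stated $T$.

Cell $j\in[N]$ of the block defines two tests on the cumulative work $X$ of a fire:
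$$\text{early: }\ X(\tau+(4j-3)\lambda)\ge(2j-1)\lambda,\qquad\text{late: }\ X(\tau+(4j-1)\lambda)\ge2j\lambda .$$
Since $\lambda>\tau$, each test demands more than half of all elapsed periods. So two fires cannot pass the same test.

For each fire, both values of each of its variables start *open*. In cell $j$ of the block of $g<h$, failed tests close values of variable $j$:

| Fire | Fails the early test | Fails the late test |
|---|---|---|
| $g$, if $j\in V_g$ | closes 0 | closes 1 |
| $h$, if $j\in V_h$ | closes 1 | closes 0 |

Fire $g$ has damage 0 if, at the end of the horizon, some element of $\Sigma_g$ uses only values that are open for $g$. Otherwise it has damage 1. Damage is non-increasing in cumulative work, and it equals 1 without work. The state records the cumulative work and the open values. This proves property 1.

Suppose that the fires in $A$ are saved, with witnesses $\sigma^g\in\Sigma_g$. Take $g<h$ in $A$ and $j\in V_g\cap V_h$. If $(\sigma^g_j,\sigma^h_j)=(0,1)$, both fires pass the early test in cell $j$ of their block. If the pair is $(1,0)$, both pass the late test. Neither is possible, so the witnesses agree and extend to a common $\sigma$.

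Conversely, fix $\sigma$. In cell $j$ of the block of $g<h$, assign the four segments to $g,h,h,g$ if $\sigma_j=0$, and to $h,g,g,h$ otherwise. Both fires have received at least $2(j-1)\lambda$ periods before this cell. The fire with the outer segments passes the early test, and the other passes the late test. So $\sigma_j$ is never closed, and every fire with $\sigma|_{V_g}\in\Sigma_g$ is saved. ∎

If $N=\Theta(G^3)$, then $\log T=\Theta(G^2\log G)$, and hence $G=\Theta(\psi(T))$.

### EC.3.2. Proof of Theorem 3

**Part (i).** We use the following theorem of Chakrabarti et al. (2003). Suppose that $G$ parties hold subsets of a universe of size $n$. The subsets are either pairwise disjoint, or they share one element and are otherwise disjoint. Distinguishing the two cases with probability $2/3$ requires $\Omega(n/(G\log G))$ bits of communication, even when every message is seen by all parties.

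Given a large $T$, choose the largest $G$ for which Lemma 3 with $N=G^3$ fits in $T$ periods. Later periods have no effect on the fires. We still have $G=\Theta(\psi(T))$.

Take the universe $\{0,1\}^N$. Let $V_g=[N]$, and let $\Sigma_g$ be the subset held by party $g$. Each party builds its own fire without communicating. By Lemma 3, $\mathrm{OPT}\le1$ in the first case and $\mathrm{OPT}=G$ in the second.

A protocol with ratio below $G$ distinguishes the cases, once each party announces whether its fire is saved. It must therefore exchange
$$\Omega\big(2^{G^3}/(G\log G)\big)=2^{(\log T)^{3/2-o(1)}}$$
bits.

**Part (ii).** Suppose that a polynomial-time algorithm has ratio $o(\psi(T))$. Take a Gap-ETH formula with $N$ variables. Set $G=\lceil N^{1/3}\rceil$, and fix a small constant $\beta>0$.

For each fire $g$, draw $\lceil\beta N\rceil$ clauses independently and uniformly. Let $V_g$ be the set of their variables, and let $\Sigma_g$ be the set of assignments to $V_g$ that satisfy them. Apply Lemma 3.

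If the formula is satisfiable, then $\mathrm{OPT}=G$. Suppose instead that every assignment violates more than an $\varepsilon$ fraction of the clauses, and let $r=\lceil2/(\varepsilon\beta)\rceil$. A fixed assignment satisfies the clauses of $r$ fixed fires with probability at most $(1-\varepsilon)^{r\beta N}\le e^{-2N}$. There are $2^N$ assignments and at most $2^G$ sets of fires. So $\mathrm{OPT}<r$ with probability $1-o(1)$.

The algorithm has ratio $o(G)$, and $r$ is constant. For large $N$, it therefore saves at least $r$ fires in the satisfiable case, which distinguishes the two cases.

We have $T=2^{o(N)}$ and $|V_g|\le3\lceil\beta N\rceil$. So the networks and their terminal costs can be built in time $2^{O(\beta N)+o(N)}$. Running the algorithm takes time of the same form, with an implied constant that does not depend on $\beta$. For small enough $\beta$, the total is $O(2^{\delta N})$, contradicting Gap-ETH. ∎

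### EC.3.3. Proof of Proposition 3

Take $G$ fires and $G$ consecutive blocks. Block $b$ starts after period $\tau_b$, with $\tau_1=0$. It consists of $G$ segments of $\lambda_b=\tau_b+1$ periods, and it ends at $\tau_{b+1}$. Then $T=(G+1)^G-1$, so $G=\Theta(\log T/\log\log T)$.

Fire $g$ has damage 0 if
$$X_g(\tau_{g+1})\ge G\lambda_g\qquad\text{and}\qquad X_g(\tau_{b+1})\ge\lambda_b\ \text{ for all }b,$$
and it has damage 1 otherwise. Saving $g$ together with another fire would take $(G+1)\lambda_g>\tau_{g+1}$ periods of work by period $\tau_{g+1}$. Hence $\mathrm{OPT}=1$.

Consider the following fractional solution. Fire $g$ puts weight $1/2$ on the empty plan. It puts weight $1/2$ on the plan that uses all of block $g$ and segment $g$ of every other block, which saves it. The crew puts weight $1/2$ on each of two routes. The first serves fire $b$ throughout block $b$, for every $b$. The second serves fire $g$ in segment $g$ of every block, for every $g$. This solution saves $G/2$.

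Fix a period $t$ in segment $g$ of block $b$. The marginals in period $t$ are the average of those of two feasible integer solutions:

- The first uses the first route. Its only demand is one crew at fire $b$ in period $t$.
- The second uses the second route. Its only demand is one crew at fire $g$ in period $t$ if $g\ne b$, and it has no demand if $g=b$.

So the fractional solution satisfies the linking constraints and every robust inequality of period $t$. ∎

### EC.3.4. Proof of Proposition 4

Both parts use the standard reduction from independent set to set packing (see Lehmann et al. 2002). For every $\varepsilon>0$, maximum independent set on $n$ vertices is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman 2007).

Create one fire per vertex, and one resource per vertex and per edge. A fire saves one acre if it receives the resources of its vertex and of all incident edges, and it saves nothing otherwise. The sets of fires that can be saved together are exactly the independent sets.

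For (i), let $T=1$, so that deferral-proofness holds vacuously. The resources are crews, and the jurisdiction of a crew consists of the fires that need it. Each fire is its own zone, so $Z=n$.

For (ii), let $J=Z=1$, and let the resources be periods. Each fire needs two states, which record whether it has missed a required period. Since $T\le n^2$, we have $T^{1/2-\varepsilon}\le n^{1-2\varepsilon}$ for $\varepsilon\le1/2$. ∎
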